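# Shallow Score Approximation on Low-Dimensional Structures: Dimension Two Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu et al. showed that deep ReLU networks of polynomial width approximate the diffusion score of any distribution whose support has bounded Minkowski dimension. We determine how far the depth can be reduced. For supports that are at most $d$-dimensional at every location and scale, the answer changes at $d=2$. If $d\le 2$, one hidden layer suffices, with width polynomial in the inverse error and inverse early stopping time and independent of the ambient dimension. If $d>2$, one hidden layer needs superpolynomial width, even with unrestricted weights, while two hidden layers suffice. The hard distributions are Ahlfors regular, live in polylogarithmic ambient dimension, and can be supported on a bi-Lipschitz $3$-sphere.

## 1 Introduction

Low intrinsic dimension is a standard explanation for the success of diffusion models. Score approximation theory made this explanation precise for subspaces [2], then for smooth manifolds [3], and recently for arbitrary compact sets [1]. The last result, due to Mu et al., assumes only that the support is covered by $C_Pr^{-d}$ balls of radius $r$. For fixed $d$ and Taylor order $M$, its network has width polynomial in the ambient dimension $n$, the inverse error $1/\epsilon$ and the inverse early stopping time $1/t_0$.

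That network feeds local Taylor expansions into a Softmax and has depth $\tilde O(M^2+d)$. Its authors name insufficient depth as one reason why their experiments fall short of their rates. It is therefore natural to ask how much depth polynomial width actually requires.

We answer this question exactly. Our contributions are:

- **A lower bound for every $d>2$.** We construct Ahlfors $d$-regular distributions on which one hidden layer needs width $\exp(\Omega((d-2)L\log L))$, where $L=\log(1/(\epsilon\sqrt{t_0}))$. Polynomial width would be $\exp(O(L))$.
- **A polynomial upper bound for $d\le2$.** Under the local form of the covering assumption, one hidden layer of polynomial width suffices in every ambient dimension. This covers arbitrary measures on bi-Lipschitz curves and surfaces.
- **The minimal depth.** Two hidden layers always suffice. The minimal number is thus one for $d\le2$ and two for $d>2$. Under the global covering assumption alone, it is two for every $d>0$.

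## 2 Background and Related Work

We use the variance exploding scheme. Let $X_t=Y+\sqrt t\,Z$, where $Y\sim p_0$ and $Z\sim\mathcal N(0,I_n)$ are independent, and let $p_t$ be the density of $X_t$. The denoiser $D_t(x)=\mathrm E[Y\mid X_t=x]$ satisfies $\nabla\log p_t(x)=(D_t(x)-x)/t$. A data-prediction network $s(x,t)$ has *error at most $\epsilon$ at time $t$* if

$$
\mathrm E_{p_t}\Big|\frac{s(x,t)-x}{t}-\nabla\log p_t(x)\Big|^2=\frac{\mathrm E_{p_t}|s(x,t)-D_t(x)|^2}{t^2}\le\epsilon^2 .
$$

Up to a constant factor, this is the criterion of [1], which imposes it for all $t\in[t_0,T]$. Throughout, $\epsilon,t_0\in(0,1/4)$, $T\ge1$, and output layers are affine.

We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, and $h_\alpha$ for the orthonormal Hermite polynomials.

### 2.1 Prior Theoretical Guarantees

Eldan and Shamir [6] and Daniely [7] separated one hidden layer from two in high dimension. Related lower bounds cover piecewise oscillatory functions [8], the maximum [9] and Gaussian discriminant functions [10]. For diffusion models, Dogariu and Bruna [5] prove superpolynomial width lower bounds for shallow score networks on particular high-dimensional measures. These are results about growing dimension. In our question the intrinsic dimension stays fixed.

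On the positive side, Liu, Yang and Zhu [4] approximate scores with one hidden layer, with rates and constants that depend on $n$. Gatmiry, Kelner and Lee [11] approximate Gaussian mixture scores by piecewise polynomials of polylogarithmic degree, which have quasi-polynomially many coefficients. To our knowledge, neither side of the threshold $d=2$ was known.

| | Covering assumption | Hidden layers | Width |
|---|---|---|---|
| Mu et al. [1] | global, any $d$ | $\tilde O(M^2+d)$ | polynomial, depends on $n$ |
| Theorem 4 | global, any $d$ | 2 | polynomial, independent of $n$ |
| Theorem 3 | local, $d\le2$ | 1 | polynomial, independent of $n$ |
| Theorem 2 | local, $d>2$ | 1 | necessarily superpolynomial |

Several of our tools are classical. Splitting the input in two and bounding a rank is in the spirit of [7] and of the partial derivative method [13]. The Fourier norm and its sampling argument are due to Barron and Maurey [12], and the multiscale nets are Dudley's chaining. Local Hermite expansions of the score appear in [11]. We use Gaussian concentration, the Poincaré inequality and hypercontractivity (see [14]), as well as the theorems of Eckart–Young and Jackson, in their textbook forms.

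## 3 Main Results

This section states four theorems and explains the ideas behind them. The proofs are in the appendices.

**Definition 1.** The class $\mathcal P(d,C_0)$ consists of the distributions, in any $\mathbb R^n$, whose support has diameter at most $1$ and has the following *local covering property*. For all $0<r\le\rho$, its intersection with any ball of radius $\rho$ is covered by $C_0(\rho/r)^d$ balls of radius $r$.

The case $\rho=1$ is the *global* assumption of [1]. A distribution whose support has diameter $R$ is *Ahlfors $d$-regular with constant $C_A$* if

$$
C_A^{-1}(r/R)^d\le p_0(B(y,r))\le C_A(r/R)^d\qquad(y\in\operatorname{supp}p_0,\ 0<r\le R).
$$

By a packing argument, this implies the local covering property, with $C_0$ depending only on $d$ and $C_A$.

We say that a number of hidden layers *suffices* for a class if there is a constant $C$ with the following property. For every member and all $\epsilon,t_0,T$, some ReLU network with that many hidden layers and width at most $(nT/(\epsilon t_0))^C$ has error at most $\epsilon$ on $[t_0,T]$.

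**Theorem 1.** *If $d\le2$, one hidden layer suffices for $\mathcal P(d,C_0)$, for every $C_0$. If $d>2$ and $C_0$ is large enough in terms of $d$, then two hidden layers suffice and one does not.*

Theorem 2 gives the negative part, and Theorems 3 and 4 give the positive parts.

A count explains the threshold. In units of the noise, the required accuracy is $e^{-L}$, so the loss sees inputs up to distance about $\sqrt L$ from the data. A ball of that radius can contain $m\approx L^{d/2}$ unit pieces of the support, each leaning in its own ambient direction. Interactions among $k$ pieces have total amplitude $e^{-O(k)}$, so they matter up to $k\approx L$. The number of subsets of size at most $L$ is $e^{O(L)}$ exactly when $m=O(L)$, that is, when $d\le2$.

### 3.1 Theorem 2: Lower Bound above Dimension Two

A *ridge network of width $W$* is an affine map plus $\sum_{i\le W}a_i\,g_i(\langle w_i,x\rangle)$. The vectors $a_i,w_i$ are arbitrary, and the $g_i$ are measurable functions of at most exponential growth. At a fixed time, this includes one-hidden-layer networks with any usual activation, time embedding and linear skip connection.

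**Theorem 2.** *Fix $d>2$. Suppose that $L=\log(1/(\epsilon\sqrt{t_0}))$ is large enough in terms of $d$ and that $t_0L\le1$.*

1. *There is an Ahlfors $d$-regular distribution, with constant depending only on $d$, support diameter at most $1$ and ambient dimension $n\le L^{d/2}$, on which every ridge network with error at most $\epsilon$ at time $t_0$ has*
$$\log W\ge \frac{d-2}{60}\,L\log L .$$
2. *If $d$ is an integer, the distribution can be taken to be the image of the uniform measure on a round $d$-sphere under a $2$-bi-Lipschitz map, with $60$ replaced by $60(d+2)$.*

We place the data around an empty center, where the denoiser is a Softmax over $m$ orthogonal directions. Splitting the input into two Gaussian halves turns this Softmax into an integral operator. Sign symmetry makes the operator block diagonal, and $\binom mk$ of its blocks are too large to discard. A narrow ridge network yields an operator of low rank.

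**Remark.** The global covering assumption has no such threshold. Take $d=3$ and $\epsilon=t_0$, and delete the last coordinate block from the example in Step 4 of Appendix B. The lower bound is unchanged, and the support now consists of at most $L^{3/2}$ points in a ball of radius $\sqrt{t_0L}$. For any $d'>0$ and small $t_0$, it is covered by $r^{-d'}$ balls of radius $r$ for all $r<1$. With Theorem 4, the minimal number of hidden layers under the hypothesis of [1] is therefore two for every positive dimension.

### 3.2 Theorem 3: One Hidden Layer up to Dimension Two

**Theorem 3.** *For every $p_0\in\mathcal P(d,C_0)$ there is a ReLU network $s(x,t)$ with one hidden layer and error at most $\epsilon$ on $[t_0,T]$, whose width satisfies*

$$
\log W\le C\Big(\log\frac{T}{\epsilon t_0}\Big)^{\max\{1,\;d^2/4\}} .
$$

*The constant $C$ depends only on $d$ and $C_0$.*

Locally, the denoiser extends holomorphically to a tube over a polytope whose faces come from nets of the support. We use this polytope to cut frequency space into cells. After the central frequency of a cell is factored out, the remaining function has rapidly decaying Hermite coefficients. The total weight of all cells is $\exp(O(L^{d/2}))$, with no logarithmic loss in the exponent. This is what allows the endpoint $d=2$.

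### 3.3 Theorem 4: Two Hidden Layers in Every Dimension

**Theorem 4.** *Suppose that $\operatorname{supp}p_0$ has diameter at most $1$ and is covered by $C_0r^{-d}$ balls of radius $r$ for all $r\le1$. Then a ReLU network with two hidden layers and width at most $(T/(\epsilon t_0))^{C}$ has error at most $\epsilon$ on $[t_0,T]$, where $C=C(d,C_0)$.*

This part is elementary. The first layer computes likelihood ratios and the second takes reciprocals.

## 4 Conclusion

If only polynomial width is required, the depth in [1] can be reduced to two hidden layers. Under the local covering assumption it can be reduced to one exactly when $d\le2$.

Three limitations remain. First, we have not optimized the polynomial degrees, so our networks need not be narrower than the deep ones of [1]. Second, for $d>2$ and $\epsilon=t_0$, the worst-case shallow width is quasi-polynomial, but its logarithm is only located between $L\log L$ and $L^{d^2/4}$. Third, the hard distributions depend on $\epsilon$ and $t_0$, and the hard spheres have no lower bound on their reach. Theorem 2 therefore makes no claim about a fixed smooth manifold.

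## Appendix A. Proof of Theorem 1

The positive statements are Theorems 3 and 4. For the negative statement, let $T=1$ and $\epsilon=t_0\to0$. Then $L=\frac32\log(1/\epsilon)$ and $t_0L\to0$. The distributions of Theorem 2 belong to one class $\mathcal P(d,C_0)$ and have $n\le L^{d/2}$. Width $(n/(\epsilon t_0))^C=e^{O(L)}$ therefore contradicts Theorem 2. ∎

## Appendix B. Proof of Theorem 2

### Proof Step 1: From Width to Rank

For $f\in L^2(\gamma)$ on $\mathbb R^m$, let $\mathsf T_f$ be the operator on $L^2(\gamma)$ with kernel $f((u+v)/\sqrt2)$. Its Hilbert–Schmidt norm is $\|f\|_\gamma$.

**Lemma 1.** *Let $f$ be $\Delta$-Lipschitz, and let $G$ be a sum of $W$ square-integrable ridge functions with $\|f-G\|_\gamma\le\delta$. Then $\mathsf T_f$ is within squared Hilbert–Schmidt distance $2\delta^2$ of an operator of rank at most $W(1+\Delta^2/\delta^2)$.*

*Proof.* Let $q=\lfloor\Delta^2/\delta^2\rfloor$, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $q$. Since $\sum_\alpha|\alpha|\,\hat f(\alpha)^2=\|\nabla f\|_\gamma^2\le\Delta^2$, we have $\|f-\Pi f\|_\gamma\le\delta$. Hence $\|f-\Pi G\|_\gamma^2\le2\delta^2$.

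The projection of a ridge function is a polynomial of degree at most $q$ in the same linear form. By the binomial theorem, its operator has rank at most $q+1$. ∎

### Proof Step 2: A Symmetric Softmax Has High Rank

Let $k\ge1$ and $m\ge4k$ be integers. Define $h$ by $\mathbb P(|g|>h)=k/m$ for $g\sim\mathcal N(0,1)$, so that $1\le h\le\sqrt{2\log m}$.

**Lemma 2.** *Let $B\ge1$ and $\Delta\ge h\log(B^2m)$. Let $\nu_0,\dots,\nu_m$ be symmetric measures on $[-\Delta,\Delta]$, each with total mass at most $B$ and mass at least $1/B$ at $\Delta$. Put $M_i(x)=\int e^{sx}d\nu_i(s)$ and fix $x_0\in[h+1/h,\,h+2/h]$. If a sum of $W$ square-integrable ridge functions approximates*

$$
(x_1,\dots,x_m)\longmapsto\frac{M_0'(x_0)}{\sum_{i=0}^mM_i(x_i)} \tag{1}
$$

*within $e^{-13k}$ in $L^2(\gamma)$, then $W\ge(m/k)^k/(4\Delta^2e^{26k})$.*

*Proof.* We have $e^{\Delta|x|}/B\le M_i(x)\le Be^{\Delta|x|}$. Convexity of $\log M_0$ gives

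$$
\frac{M_0'(x_0)}{M_0(x_0)}\ge\frac{\log M_0(x_0)-\log M_0(0)}{x_0}\ge\Delta-2\log B\ge1 .
$$

After dividing by this ratio, we may replace the target by

$$
f(x)=\frac1{1+\sum_{i=1}^ma_i(x_i)},\qquad a_i(x)=\frac{M_i(x)}{M_0(x_0)} .
$$

This function is $\Delta$-Lipschitz because $|a_i'|\le\Delta a_i$. Call $x\in\mathbb R$ *low* if $|x|\le h$ and *high* if $|x|\ge h+3/h$. By the choice of $\Delta$, we have $a_i\le1/m$ at low points and $a_i\ge m$ at high points.

Since $f$ is even in each coordinate, $\mathsf T_f$ commutes with all coordinate sign changes. It is therefore an orthogonal direct sum of blocks $\mathsf T_I$, indexed by $I\subseteq\{1,\dots,m\}$. The block $\mathsf T_I$ acts on the functions that are odd in the coordinates in $I$ and even in the others. Its kernel is

$$
2^{-m}\sum_{\zeta\in\{\pm1\}^m}\Big(\prod_{i\in I}\zeta_i\Big)\,f\Big(\frac{u+\zeta v}{\sqrt2}\Big),
$$

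where $\zeta v$ is the coordinatewise product.

Put $x=(u+v)/\sqrt2$ and $x'=(u-v)/\sqrt2$. These are independent standard Gaussian vectors. Using $1/z=\int_0^\infty e^{-sz}ds$, the kernel equals

$$
\int_0^\infty e^{-s}\prod_{i\in I}\frac{e^{-sa_i(x_i)}-e^{-sa_i(x_i')}}2\ \prod_{i\notin I}\frac{e^{-sa_i(x_i)}+e^{-sa_i(x_i')}}2\;ds .
$$

Let $|I|=k$. Consider the event that $x_i'$ is high for every $i\in I$ and the other $2m-k$ variables are low. On this event the integrand is positive for all $s>0$. For $s\in[1,2]$, each factor of the first product is at least $(e^{-1/2}-e^{-4})/2\ge1/4$, and the second product is at least $e^{-2}$. The kernel is thus at least $e^{-4}4^{-k}$.

The bounds $\varphi(x)/(2x)\le\mathbb P(g>x)\le\varphi(x)/x$ for $x\ge1$ show that a variable is high with probability at least $e^{-10}k/m$. Also $(1-k/m)^{2m}\ge e^{-3k}$. Hence

$$
\|\mathsf T_I\|_{HS}^2\ge e^{-8}\,16^{-k}e^{-13k}(k/m)^k\ge e^{-8-16k}(k/m)^k .
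$$

There are $\binom mk\ge(m/k)^k$ such blocks, and the $r$ largest singular values of $\mathsf T_f$ come from at most $r$ blocks. By Eckart–Young, every operator of rank at most $\frac12(m/k)^k$ is at squared distance at least $\frac12e^{-8-16k}>2e^{-26k}$ from $\mathsf T_f$. Lemma 1 with $\delta=e^{-13k}$ gives $W(1+\Delta^2e^{26k})>\frac12(m/k)^k$, which implies the claim. ∎

### Proof Step 3: Restriction to a Slice

In the rest of this appendix, implicit constants depend only on $d$, and $\Delta=\log^2L$.

Both examples are centered random vectors $Y$ with $|Y|\le\sqrt L/2$, and $p_0$ is the law of $\sqrt{t_0}\,Y$. Its support has diameter at most $1$. Let $p$ be the density of $Y+Z$ and let $D$ be the corresponding denoiser. After rescaling, a network with error at most $\epsilon$ at time $t_0$ approximates $D$ within $\epsilon\sqrt{t_0}=e^{-L}$ in $L^2(p)$.

Jensen's inequality gives

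$$
p(x)/\varphi(x)=\mathrm E\,e^{\langle Y,x\rangle-|Y|^2/2}\ge e^{-L/8},
$$

so the error in $L^2(\gamma)$ is at most $e^{-15L/16}$.

The coordinates will include a block $(x_0,\dots,x_m)$ with $m=L^{d/2-o(1)}$, and we will take $k\asymp L$ and $B=O(1)$. The conditions $m\ge4k$ and $\Delta\ge h\log(B^2m)$ then hold for large $L$. The interval allowed for $x_0$ has Gaussian measure $L^{-O(1)}$.

Consider any set of values of the coordinates other than $x_1,\dots,x_m$ that has Gaussian measure at least $e^{-L/2}$. By Fubini, it contains a point at which the $L^2(\gamma)$ error in $(x_1,\dots,x_m)$ is at most

$$
e^{-11L/16}. \tag{2}
$$

On such a slice, each output coordinate of the network is a sum of $W+1$ ridge functions.

### Proof Step 4: The Fractal Example

Let $J$ be the largest integer with $2^{J/d}\le\sqrt L/\Delta^2$, and put $m=2^J-1$. Fix a bijection $\iota:\{\pm1\}^J\to\{0,\dots,m\}$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$.

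Let $\omega_0,\dots,\omega_J$ be independent uniform signs. Let $V$ be an independent, centered, Ahlfors $d$-regular random vector whose support has diameter $1$. A product of $\lfloor d\rfloor+1$ symmetric Cantor measures of dimension $d/(\lfloor d\rfloor+1)$ will do. Define

$$
Y=\Delta\Big(\big(2^{j/d}\omega_j\big)_{j=1}^J,\ \ \omega_0\,e_{\iota(\omega_1,\dots,\omega_J)},\ \ V\Big).
$$

For large $L$, we have $|Y|\le\sqrt L/2$ and $n\le L^{d/2}$.

If $j$ is the largest index at which the signs of two support points differ, their distance is comparable to $2^{j/d}\Delta$. Fixing the signs above index $j$ has probability $2^{j-J}$. Together with the regularity of $V$, this shows that a ball of radius $r$ centered on the support has mass comparable to $2^{-J}(r/\Delta)^d$, for all $r$ up to the diameter. So $Y$ is Ahlfors $d$-regular with a constant depending only on $d$.

Let $b_i$ be the first block of $Y$ when $\iota=i$, and let $z$ be the first block of the input. The first two blocks of $Y$ have constant norm, and the third is independent of them. The $e_0$ coordinate of $D$ is therefore exactly (1), with

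$$
\nu_i=e^{\langle b_i,z\rangle}(\delta_\Delta+\delta_{-\Delta}).
$$

For $|z|\le L^{-1/2}$ we may take $B=6$. This condition and the condition on $x_0$ hold together with Gaussian probability $e^{-O(\log^2L)}$. Apply (2) and Lemma 2 with $k=\lfloor L/26\rfloor$ to get

$$
\log(W+1)\ge k\log\frac mk-O(L)=\Big(\frac{d-2}{52}-o(1)\Big)L\log L .
$$

This proves part 1.

### Proof Step 5: The Spherical Example

Let $R=\sqrt L/2$. On the sphere of radius $R$ in $\mathbb R^{d+1}$, choose $b_0,\dots,b_m$ with $m\asymp(R/\Delta)^d$ such that the points $\pm b_i$ are more than $4\Delta$ apart. Put

$$
\theta(s)=\min\{\Delta,(2\Delta-s)_+\},\qquad\beta_i(b)=\theta(|b-b_i|)-\theta(|b+b_i|).
$$

The functions $\beta_i$ have disjoint supports. Hence $\beta=(\beta_0,\dots,\beta_m)$ is $1$-Lipschitz and $|\beta|\le\Delta$. Define

$$
\Phi(b)=\Big(b\sqrt{1-|\beta(b)|^2/R^2},\ \beta(b)\Big).
$$

On the sphere, the first block differs from the identity by a $(3\Delta/R)$-Lipschitz map. So $\Phi$ is $2$-bi-Lipschitz for large $L$. It is also odd, and $|\Phi|=R$. Let $Y=\Phi(b)$ with $b$ uniform on the sphere.

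Let $\nu_i$ be the probability measure that equals $m+1$ times the law of $\beta_i(b)$ away from $0$, with its remaining mass at $0$. This is well defined because the supports of the $\beta_i$ are disjoint and congruent. Each $\nu_i$ is symmetric, has mass $\Omega(1)$ at $\Delta$, and

$$
(m+1)\,\mathrm E\exp\Big(\sum_i\beta_i(b)x_i\Big)=\sum_iM_i(x_i).
$$

Since $|Y|$ is constant, the $e_0$ coordinate of $D$ equals (1) when the first input block is $z=0$.

Set $k=\lfloor L/(26(d+2))\rfloor$ and $\delta=e^{-13k}$. The Jacobian of $D$ is a posterior covariance, so $D$ is $R^2$-Lipschitz. For $|z|\le\delta/L$, the target thus differs from (1) by at most $\delta/4$. This condition and the condition on $x_0$ hold with Gaussian probability at least $L^{-O(1)}\delta^{d+1}\ge e^{-L/2}$.

The error (2) is below $\delta/2$, so Lemma 2 applies and gives

$$
\log(W+1)\ge\Big(\frac{d-2}{52(d+2)}-o(1)\Big)L\log L .\qquad∎
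$$

## Appendix C. Proof of Theorem 3

Since $\mathcal P(d,C_0)\subseteq\mathcal P(2,C_0)$ for $d\le2$, we assume $d\ge2$. Constants $C$ depend only on $d$ and $C_0$. Nets are chosen inside the set they cover, which costs a factor $2^d$ in their size. In this appendix $L$ is a large parameter, fixed in Step 5.

### Proof Step 1: The Fourier Norm

For $F(x)=\int e^{i\langle w,x\rangle}d\nu(w)$, put $\|F\|_{\mathcal A}=\int(1+|w|)\,d|\nu|(w)$. This norm is submultiplicative, translation invariant and at least $\sup|F|$. Taking real parts or adding dummy variables does not increase it.

If $G\in L^1(\mathbb R^N)$, then $|\hat G|\le\|G\|_1$. With $g\sim\gamma$, it follows that

$$
\big\|\mathrm E\,G(\cdot+\tau g)\big\|_{\mathcal A}\le\|G\|_1\,(2\pi\tau^2)^{-N/2}\big(1+\sqrt N/\tau\big). \tag{3}
$$

**Lemma 3.** *If $q\ge\max\{1,|\alpha|\}$, there is $\tilde h_\alpha$ with $\|h_\alpha-\tilde h_\alpha\|_\gamma\le e^{-q}$ and $\|\tilde h_\alpha\|_{\mathcal A}\le e^{Cq}$.*

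*Proof.* Work in the $N\le q$ variables on which $h_\alpha$ depends. By Mehler's formula, $h_\alpha(x)=\mathrm E\,G(x+g)$ for $G(x)=2^{|\alpha|/2}h_\alpha(x/\sqrt2)$. Define $\tilde h_\alpha$ in the same way after setting $G$ to zero outside the ball of radius $C_1\sqrt q$.

Jensen's inequality, Hölder's inequality and the bound $\|h_\alpha\|_{L^4(\gamma)}\le3^{|\alpha|/2}$ give

$$
\|h_\alpha-\tilde h_\alpha\|_\gamma\le6^{q/2}\,\mathbb P\big(\sqrt2|g|>C_1\sqrt q\big)^{1/4}\le e^{-q}
$$

for a large absolute constant $C_1$. The truncated $G$ has $L^1$ norm at most $(4\pi)^{N/2}e^{C_1^2q/4}2^{q/2}$. Now apply (3). ∎

### Proof Step 2: Cutting Frequency Space

**Lemma 4.** *Let $(u_e)_{e\in E}$ be countably many unit vectors in $\mathbb R^n$, and let $b_e>0$ satisfy*

$$H:=\sum_e\log\coth(b_e^2/16)<\infty .$$

*Put $P=\{\zeta:|\langle u_e,\zeta\rangle|\le b_e\text{ for all }e\}$. Suppose that $f$ is holomorphic near $\mathbb R^n+iP$ and that $|f|\le2$ on that set. Then, for real $z$,*

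$$
f(z)=e^{|z|^2/2}\sum_ke^{i\langle v_k,z\rangle}\int F_k(\zeta)e^{i\langle\zeta,z\rangle}d\gamma(\zeta),
$$

*where the sum is countable and $\sum_k(1+|v_k|)\|F_k\|_\infty\le4e^{2H}$.*

*Proof.* Let $a(\xi)=(2\pi)^{-n}\int f(z)e^{-|z|^2/2-i\langle\xi,z\rangle}dz$. Shifting the contour by $-i\zeta$ gives

$$
|a(\xi)|\le2(2\pi)^{-n/2}e^{|\zeta|^2/2-\langle\xi,\zeta\rangle}\qquad(\zeta\in P). \tag{4}
$$

For finitely supported $k\in\mathbb Z^E$, put $v_k=\frac12\sum_ek_eb_eu_e$ and $\|k\|=\sum_eb_e^2|k_e|$. Given $\xi$, let $k(\xi)$ minimize

$$
\tfrac12|\xi-v_k|^2+\tfrac38\|k\|,
$$

with ties broken by a fixed enumeration. A minimizer exists, since $H<\infty$ implies that only finitely many $k$ have $\|k\|$ below any given bound.

Write $k=k(\xi)$ and $\zeta=\xi-v_k$. Changing $k_e$ by $\pm1$ cannot decrease the objective, so

$$
\mp\tfrac12b_e\langle u_e,\zeta\rangle+\tfrac18b_e^2+\tfrac38b_e^2\ge0 .
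$$

Hence $\zeta\in P$. If $k_e\ne0$, moving $k_e$ one step toward zero gives

$$
\tfrac12b_e\operatorname{sign}(k_e)\langle u_e,\zeta\rangle+\tfrac18b_e^2-\tfrac38b_e^2\ge0 .
$$

Multiplying by $|k_e|$ and summing yields $\langle v_k,\zeta\rangle\ge\|k\|/4$. Substituting this $\zeta$ into (4), we obtain

$$
|a(v_k+\zeta)|\le2\varphi(\zeta)e^{-\|k\|/4}.
$$

Define $F_k(\zeta)=\mathbf 1\{k(v_k+\zeta)=k\}\,a(v_k+\zeta)/\varphi(\zeta)$, so that $\|F_k\|_\infty\le2e^{-\|k\|/4}$. Since $\coth x\ge1/x$, every $e$ satisfies $4/b_e\le e^{H/2}$. Thus $|v_k|\le e^{H/2}\|k\|/8$, and

$$
\sum_k(1+|v_k|)\|F_k\|_\infty\le4e^{H/2}\sum_ke^{-\|k\|/8}=4e^{H/2}\prod_e\coth(b_e^2/16)\le4e^{2H}.
$$

In particular $a$ is integrable, and Fourier inversion gives the formula. ∎

### Proof Step 3: Approximation near One Cell

In Steps 3 and 4 the noise has unit variance. Let $\mu$ be a probability measure whose support $K$ has the local covering property, contains $0$, and has diameter at most $e^L$. Let $\psi$ be a measurable function with $|\psi|\le1$ that vanishes outside $B(0,1)$. Put

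$$
a=4\sqrt L,\qquad K'=K\cap B(0,8a),\qquad f_0(x)=\frac{\int\psi(y)\varphi(x-y)\,d\mu(y)}{\int_{K'}\varphi(x-y)\,d\mu(y)} .
$$

**Lemma 5.** *There is a real function $G_0$ with $\|f_0-G_0\|_\gamma\le e^{-16a^2}$ and $\log\|G_0\|_{\mathcal A}\le CL^{d/2}$.*

*Proof.* Write $m=L^{d/2}\ge L$. After cancelling $\varphi(x)$, both integrals in $f_0$ have kernel $e^{\langle y,x\rangle-|y|^2/2}$. We may therefore assume that $K'$ spans $\mathbb R^n$. If $|\langle y,\zeta\rangle|\le1$ on $K'$, the real part of the denominator at $x+i\zeta$ is at least $\cos1$ times its value at $x$. So $f_0$ is holomorphic near $x+i\zeta$, and $|f_0(x+i\zeta)|\le2$.

*Nets.* Let $j_0=-\lceil\log_2 8a\rceil$. For $j\ge j_0$, choose a $2^{-j}$-net $Y_j$ of $K'$ with $|Y_j|\le Cm2^{jd}$ and $Y_{j_0}=\{0\}$. Join each point of $Y_j$, $j>j_0$, to a nearest point of $Y_{j-1}$. Let $E_j$ be the family of nonzero difference vectors, each of length at most $2^{1-j}$. Every net point is a sum of at most one vector from each $E_j$.

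For $j\ge0$, let $V_j$ be the span of $\bigcup_{i\le j}Y_i$, so that $\dim V_j\le Cm2^{jd}$. Let $S$ be the symmetric operator equal to $\frac12$ on $V_0$ and to $\frac12\,2^{-j/2}$ on $V_j\cap V_{j-1}^\perp$ for $j\ge1$. For $e\in E_j$, put $u_e=S^{-1}e/|S^{-1}e|$ and

$$
b_e=\begin{cases}4^{j}/32,&j<0,\\ 2^{j/4}/32,&j\ge0.\end{cases}
$$

We have $|S^{-1}e|\le4\cdot2^{-j}$ for $j<0$, and $|S^{-1}e|\le4\cdot2^{-j/2}$ for $j\ge0$. The net points are dense in $K'$. Hence every $\zeta$ in the set $P$ of Lemma 4 satisfies

$$
\sup_{y\in K'}|\langle y,S^{-1}\zeta\rangle|\le\frac18\Big(\sum_{j<0}2^j+\sum_{j\ge0}2^{-j/4}\Big)<1 .
$$

Moreover, for an absolute constant $c>0$,

$$
H\le Cm\Big(\sum_{j<0}2^{jd}(1+|j|)+\sum_{j\ge0}2^{jd}e^{-c2^{j/2}}\Big)\le Cm .
$$

Apply Lemma 4 to $f_0\circ S^{-1}$ and set $z=Sx$. This gives

$$
f_0(x)=\sum_ke^{i\langle Sv_k,x\rangle}g_k(x),\qquad g_k(x)=e^{|Sx|^2/2}\int F_k(\zeta)e^{i\langle\zeta,Sx\rangle}d\gamma(\zeta),
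$$

with $\sum_k(1+|Sv_k|)\|F_k\|_\infty\le e^{Cm}$.

*Hermite coefficients.* Choose coordinates in which $S=\operatorname{diag}(s_l)$, and put $\sigma_l=s_l/\sqrt{1-s_l^2}\le1/\sqrt3$. Each $g_k$ lies in $L^2(\gamma)$, because $|g_k(x)|\le\|F_k\|_\infty e^{|x|^2/8}$. A Gaussian integration in $x$ gives, for $\lambda\in\mathbb R^n$,

$$
\int g_k(x)\,e^{\langle\lambda,x\rangle-|\lambda|^2/2}d\gamma(x)=\int F_k\big(\sqrt{I-S^2}\,\zeta\big)\prod_le^{i\sigma_l\lambda_l\zeta_l+\sigma_l^2\lambda_l^2/2}\,d\gamma(\zeta).
$$

Both sides are Hermite generating functions. Comparing coefficients, $\hat g_k(\alpha)=(i\sigma)^\alpha c_{k,\alpha}$, where the $c_{k,\alpha}$ are the Hermite coefficients of $F_k(\sqrt{I-S^2}\,\cdot)$. In particular, $\sum_\alpha|c_{k,\alpha}|^2\le\|F_k\|_\infty^2$.

Let $\Lambda=\{\alpha:\sigma^\alpha\ge e^{-A}\}$. Restricting the expansion of $g_k$ to $\Lambda$ changes it by at most $e^{-A}\|F_k\|_\infty$ in $L^2(\gamma)$. Every $\alpha\in\Lambda$ has $|\alpha|\le2A$. Since

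$$\sum_l\sigma_l^{4d}\le Cm\sum_{j\ge0}2^{jd}2^{-2jd}\le Cm,$$

we also have

$$
|\Lambda|\le e^{4dA}\prod_l\big(1-\sigma_l^{4d}\big)^{-1}\le e^{4dA+Cm}.
$$

Using Lemma 3 with a parameter $q\ge2A$, set

$$
G_0(x)=\operatorname{Re}\sum_ke^{i\langle Sv_k,x\rangle}\sum_{\alpha\in\Lambda}\hat g_k(\alpha)\,\tilde h_\alpha(x).
$$

Then $\|f_0-G_0\|_\gamma\le e^{Cm}(e^{-A}+|\Lambda|e^{-q})$ and $\|G_0\|_{\mathcal A}\le e^{Cm}|\Lambda|e^{Cq}$. Choose first $A$ and then $q$ to be large constant multiples of $m$. ∎

### Proof Step 4: Removing the Far Data

Lemma 5 controls the error under one Gaussian only. We now control it under the full density $p=\mu*\varphi$. Put

$$
f(x)=\frac{\int\psi(y)\varphi(x-y)\,d\mu(y)}{p(x)} .
$$

**Lemma 6.** *For large $L$, there is a real function $G$ with $\|f-G\|_{L^2(p)}\le e^{-L}$ and $\log\|G\|_{\mathcal A}\le CL^{d^2/4}$.*

*Proof.* Choose $\kappa=CL^{d/2}\ge2a^2$ such that $\|G_0\|_{\mathcal A}\le e^\kappa$. Put $\tau^2=a^2/(8\kappa)$, so that $\tau\le1/4$.

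*The cutoff.* The set $\{y\in K:|y|\ge\tau\}$ meets at most $CL$ dyadic shells $r\le|y|<2r$. Take a $(\tau r/2)$-net of each shell and normalize its points. This gives a set $U$ of $N\le CL\tau^{-d}$ unit vectors, such that every $y\in K$ with $|y|\ge\tau$ has some $u\in U$ with $\big|y/|y|-u\big|\le\tau$.

Let $\Pi$ be the orthogonal projection onto the span of $U$, and let $\rho=2(\sqrt N+a)$. Define

$$
\Omega=\{x:\ |\Pi x|\le\rho,\ \langle u,x\rangle\le2a\text{ for all }u\in U\},\qquad\chi(x)=\mathbb P(x+\tau g\in\Omega).
$$

Then $0\le\chi\le1$. A ball of radius $\rho$ in $\mathbb R^{l}$ has volume at most $(2\pi)^{l/2}e^{\rho^2/2}$. Applying (3) in the span of $U$ gives

$$
\log\|\chi\|_{\mathcal A}\le C\big(L+N\log(1/\tau)\big)\le CL\tau^{-(d+2)}\le CL^{d^2/4}.
$$

So $G=\chi G_0$ has the required norm. We bound the three terms of

$$
f-G=(1-\chi)f+\chi(f-f_0)+\chi(f_0-G_0).
$$

*First term.* We have $f^2p\le\int_{|y|\le1}\varphi(\cdot-y)\,d\mu(y)$. By Gaussian concentration, the squared $L^2(p)$ norm of this term is at most

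$$
\sup_{|y|\le1}\mathbb P\big(y+\sqrt{1+\tau^2}\,g\notin\Omega\big)\le(N+1)e^{-a^2/2}\le e^{-4L}.
$$

*Second term.* Let $p_{\rm far}=\int_{K\setminus K'}\varphi(\cdot-y)\,d\mu(y)$. Then $|f-f_0|\le p_{\rm far}/p\le1$. Each $y\in K\setminus K'$ satisfies $\langle u,y\rangle\ge6a$ for some $u\in U$. The squared norm is therefore at most

$$
\int\chi\,p_{\rm far}\le\sup_{y\in K\setminus K'}\mathbb P\big(y+\sqrt{1+\tau^2}\,g\in\Omega\big)\le e^{-4a^2}.
$$

*Third term.* Fix $y\in K$ and let $B_y=\{x:\langle y,x\rangle>|y|^2/2+16a^2\}$. We claim that

$$
\int_{B_y}\chi(x)\varphi(x-y)\,dx\le2e^{-a^2/(2\tau^2)}=2e^{-4\kappa}. \tag{5}
$$

If $|y|<\tau$, then $\langle y,x-y\rangle>a$ on $B_y$, and (5) is a Gaussian tail bound.

Otherwise choose $u\in U$ within $\tau$ of $y/|y|$. Where $\langle u,x\rangle>3a$, we have $\chi(x)\le e^{-a^2/(2\tau^2)}$. On the rest of $B_y$,

$$
\Big\langle\frac y{|y|}-u,\ x-y\Big\rangle>\frac{|y|}2+\frac{16a^2}{|y|}-3a-\frac{|y|}4\ge a .
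$$

Under $\mathcal N(y,I)$, this event has probability at most $e^{-a^2/(2\tau^2)}$. This proves (5).

Outside $B_y$ we have $\varphi(x-y)\le e^{16a^2}\varphi(x)$. Everywhere we have $|f_0-G_0|\le2e^\kappa$. Lemma 5 and (5) give

$$
\int\chi^2(f_0-G_0)^2\,\varphi(x-y)\,dx\le e^{-16a^2}+8e^{-2\kappa}.
$$

Integrating over $y$ and adding the three terms proves the lemma. ∎

### Proof Step 5: Assembling the Network

Translate so that $0\in\operatorname{supp}p_0$. Put $\delta=\epsilon t_0/10$ and $L=C\log(T/(\epsilon t_0))$, with $C$ large. A *cosine sum of size $B$* has at most $B$ terms $c\cos(\langle w,x\rangle+b)$, with $|c|,|w|\le B$. The coefficients $c$ may be vectors.

*One time.* Fix $t\in[t_0,T]$. Let $(e_l)$ be an orthonormal basis for the span of a $\delta$-net of the support. Since $D_t$ takes values in the convex hull of the support, it stays within $\delta$ of this span.

Partition the support into at most $Ct_0^{-d/2}$ cells $Q$, each contained in a ball of radius $\sqrt t$ centered on the support. Then

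$$
\langle e_l,D_t(x)\rangle=\sum_Q\mathrm E\big[\langle e_l,Y\rangle\mathbf 1_Q(Y)\mid X_t=x\big].
$$

After translation and rescaling by $\sqrt t$, each summand is a function $f$ as in Lemma 6.

Its approximant $G$ equals $\|G\|_{\mathcal A}$ times an average of functions $\cos(\langle w,x\rangle+b)/(1+|w|)$. Sampling $\lceil e^{2L}\|G\|_{\mathcal A}^2\rceil$ of them gives $L^2(p)$ error at most $e^{-L}$ for some sample. Deleting those with $|w|>e^L\|G\|_{\mathcal A}$ adds at most $e^{-L}$.

There are at most $C\delta^{-d}t_0^{-d/2}$ pairs $(l,Q)$. Summing over them and undoing the rescaling, we obtain a cosine sum $G_t$ of size $B=\exp(CL^{d^2/4})$ with

$$
\|G_t-D_t\|_{L^2(p_t)}\le2\delta .
$$

*All times.* Use the same $(Y,Z)$ for every $X_t$. Any cosine sum $G$ of size $B$ satisfies

$$
\|G(X_t)-G(X_{t'})\|_{L^2}\le B^3\,|\sqrt t-\sqrt{t'}| .
$$

The posterior at $X_t$ has density proportional to

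$$
\exp\big(-|y-Y|^2/(2t)+\langle y-Y,Z\rangle/\sqrt t\big)
$$

with respect to $p_0(dy)$. Differentiating its mean gives

$$
\Big|\frac d{dt}D_t(X_t)\Big|\le t^{-2}+t^{-3/2}\sup_{y,y'\in\operatorname{supp}p_0}\langle y-y',Z\rangle .
$$

By Dudley's entropy bound and the Poincaré inequality, the supremum has $L^2$ norm at most $C$.

Take a grid $(t_j)$ in $[t_0,T]$ of mesh $B^{-C}$, with piecewise linear hat functions $\lambda_j$. By these two estimates, $\sum_j\lambda_j(t)G_{t_j}(x)$ is within $3\delta$ of $D_t$ in $L^2(p_t)$ for every $t\in[t_0,T]$.

By Jackson's theorem, each $\lambda_j$ is uniformly approximable on $[t_0,T]$, to any fixed inverse power of $B$, by a cosine sum of size $B^{O(1)}$. The product-to-sum formula then gives a cosine sum in $(x,t)$ of size $B^{O(1)}$ with error at most $4\delta$.

*ReLU units.* The argument of each cosine has $L^2(p_t)$ norm $B^{O(1)}$, once its phase is reduced modulo $2\pi$. Replace the cosine by its piecewise linear interpolant of mesh $B^{-C}$ on $[-B^C,B^C]$, continued by constants. For large $C$, Chebyshev's inequality bounds the total added error by $\delta$.

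The result is a one-hidden-layer ReLU network of width $B^{O(1)}$. It is within $5\delta\le\epsilon t$ of $D_t$ in $L^2(p_t)$ for all $t\in[t_0,T]$. ∎

## Appendix D. Proof of Theorem 4

### Proof Step 1: Discretization

Translate so that $0\in\operatorname{supp}p_0$. Move each support point to a nearest point of an $r$-net. This gives $\hat p_0=\sum_{i\le N}w_i\delta_{y_i}$ with $w_i>0$ and $N\le Cr^{-d}$. Let $\hat p_t$ and $\hat D_t$ be its noised density and denoiser.

Two Gaussian densities with covariance $tI$ and centers within distance $r$ differ by at most $r/\sqrt t$ in $L^1$. Hence

$$
\|p_t-\hat p_t\|_1\le r/\sqrt t,\qquad\|p_tD_t-\hat p_t\hat D_t\|_1\le r+r/\sqrt t .
$$

Since $|\hat D_t|\le1$ and $|D_t-\hat D_t|\le1$, it follows that

$$
\mathrm E_{p_t}|D_t-\hat D_t|^2\le\mathrm E_{p_t}|D_t-\hat D_t|\le3r/\sqrt{t_0}.
$$

Choose $r$ so that the right side equals $(\epsilon t_0/2)^2$.

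### Proof Step 2: The Two Layers

We have

$$
\hat D_t(x)=\sum_i\frac{y_i}{\sum_je^{\ell_j-\ell_i}},\qquad\ell_i=\log w_i+\frac{\langle y_i,x\rangle-|y_i|^2/2}{t}.
$$

Let $\theta=\epsilon t_0/(12N)$. Capping each $e^{\ell_j-\ell_i}$ at $1/\theta$ changes each reciprocal by at most $\theta$.

Each capped term is a function of the two variables $s_{ij}=\langle y_j-y_i,x\rangle$ and $t$. On $[-B,B]\times[t_0,T]$, its Lipschitz constant is at most $(B+2)/(\theta t_0^2)$. Apply Jackson's theorem in two variables and interpolate the resulting cosines linearly. A first ReLU layer of width polynomial in $N,B,T,1/\theta,1/t_0$ then computes every term within $\theta/N$ on this rectangle.

The second layer applies to each sum a piecewise linear function with values in $[0,1]$ that is within $\theta$ of $1/\max\{s,1\}$. Each such function needs $O(1/\theta)$ units.

When all $|s_{ij}|\le B$, the output is within $3N\theta=\epsilon t_0/4$ of $\hat D_t$. Otherwise the error is at most $N+1$, and this happens with probability at most $N^2(1+T)/B^2$. A polynomially large $B$ makes the total $L^2(p_t)$ error at most $\epsilon t_0/2$. Together with Step 1, this proves the theorem. ∎
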